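\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\xnul}{x_{\rm null}}

\begin{document}

\title{The Null Vector Error Bound by a Single Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the error bound of Chen, Fannjiang and Liu
on the null vector in complex Gaussian phase retrieval. The proof estimates one moment
of one coordinate of the null vector and applies Markov's inequality. It needs no
concentration theorem and no result on extreme singular values, and it removes two of
the three terms in the original failure probability.
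\end{abstract}

\section{Introduction}

In Gaussian phase retrieval, a nonzero vector $x_0\in\IC^n$ is to be recovered from a
matrix $A=[a_1,\dots,a_N]\in\IC^{n\times N}$ and the magnitudes $b(i)=|a_i^*x_0|$.
The entries of $A$ are independent, each with the law $N(0,1)+iN(0,1)$.

A small value of $b(i)$ indicates that $a_i$ is almost perpendicular to $x_0$.
Chen, Fannjiang and Liu \cite{CFL,AP} built an estimator on this fact. Fix an integer
$m$ with $n<m<N$, let $I$ index the $m$ smallest entries of $b$, and write $b_I$ and
$A_I$ for the corresponding entries of $b$ and columns of $A$. Their \emph{null vector} is
\[
\xnul:=\arg\min\left\{\|A_I^*x\|:\ x\in\IC^n,\ \|x\|=\|x_0\|\right\}.
\]
Outside the zero set of a nonzero real polynomial, hence almost surely, the $b(i)$ are
distinct and every $n\times m$ submatrix of $A$ has $n$ distinct positive singular
values. Thus $A_I^*$ has independent columns, and $\xnul$ is unique up to a phase.

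The purpose of this note is to derive the main theorem of \cite{CFL}, with its constants
and on its whole range of parameters, by an elementary calculation.

\section{Approximation theorem}

As in \cite{CFL}, the error is measured in the Frobenius norm:
\begin{equation}\label{metric}
\|x_0x_0^*-\xnul\xnul^*\|^2=2s\|x_0\|^4,\qquad
s:=1-\frac{|x_0^*\xnul|^2}{\|x_0\|^4}\in[0,1].
\end{equation}
Part (ii) below is \cite[Theorem 2.1]{CFL}, and part (i) is the estimate from which we
deduce it.

\begin{thm}\label{main}
Let $m=|I|$, $\sigma=m/N<1$ and $\nu=n/m<1$.

{\bf (i)} For $p=\lceil (m-n)/2\rceil$,
\begin{equation}\label{moment}
\left(\IE\, s^p\right)^{1/p}\le\frac{2\sigma}{(1-\sqrt\nu)^2}.
\end{equation}

{\bf (ii)} If $\ep\in(0,1)$, $\delta>0$ and $t\in(0,\nu^{-1/2}-1)$, then the event
\begin{equation}\label{error}
\|x_0x_0^*-\xnul\xnul^*\|^2\le
\left(\frac{2+t}{1-\ep}\,\sigma+\ep\bigl(-2\ln(1-\sigma)+\delta\bigr)\right)
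\frac{2\|x_0\|^4}{\left(1-(1+t)\sqrt\nu\right)^2}
\end{equation}
has probability at least
\begin{equation}\label{prob}
1-\exp\left(-2\lfloor m\ep\rfloor^2/N\right).
\end{equation}
A fortiori, for any $Q\ge0$, it has probability at least
\begin{equation}\label{oldprob}
1-2\exp\left(-N\delta^2e^{-\delta}(1-\sigma)^2/2\right)
-\exp\left(-2\lfloor m\ep\rfloor^2/N\right)-Q.
\end{equation}
\end{thm}

The probability asserted in \cite{CFL} is \eqref{oldprob}, with a term $Q$ that is
asymptotically at most
\[
2\exp\left\{-c\min\left[\frac{e^2t^2}{16}\left(\ln\sigma^{-1}\right)^2\frac{m^2}{N},\
\frac{et}{4}\,m\ln\sigma^{-1}\right]\right\},\qquad\sigma\ll1,
\]
for an absolute constant $c$. Here one may take $Q=0$, for every $\sigma<1$.

\begin{rmk}
The bounds \eqref{prob} and \eqref{oldprob} are close to $1$ only if $m^2\gg N$.
Part (i) has no such restriction. By Markov's inequality it gives
\[
\|x_0x_0^*-\xnul\xnul^*\|^2\le\frac{8\sigma}{(1-\sqrt\nu)^2}\,\|x_0\|^4
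\]
with probability at least $1-2^{-(m-n)/2}$. For $m=4n$ and any $N>4n$, the right hand
side is $128\,(n/N)\|x_0\|^4$.
\end{rmk}

Section \ref{sec:proof} contains the complete proof of Theorem \ref{main}.

The argument in \cite{CFL} bounds the error by the ratio of $\|b_I\|$ to the least
singular value of an $m\times(n-1)$ Gaussian matrix. The numerator is treated by
truncation, two applications of Hoeffding's inequality and one of Bernstein's. The
denominator is treated by the Davidson--Szarek bound \cite{DS}. We know of no other route
in the literature to \eqref{error}. The theorem also appears in \cite{AP} and is surveyed
in \cite{FS}. Related estimators based on the weak signals are analyzed, also by
concentration of random matrices, by Wang, Giannakis and Eldar \cite{WGE} and by Duchi
and Ruan \cite{DR}.

We avoid the least singular value by looking at a single direction orthogonal to $x_0$.
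The component of $\xnul$ in that direction is at most the ratio of the lengths of two
vectors, and by symmetry its moments determine those of $s$. The ingredients have
precedents. Sankar, Spielman and Teng \cite[Section 3]{SST} bound the inverse of a
Gaussian matrix by combining the distance from one row to the span of the others with an
average over directions. Rudelson and Vershynin \cite{RV} bound a coordinate of an
eigenvector by projecting out all but a few columns. The representation of exponential
order statistics in Section \ref{sec:renyi} is classical; see R\'enyi \cite{Renyi}.
No result of these papers is assumed below.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

If $n=1$ then $s=0$, so let $n\ge2$. The law of $A$ is unitarily invariant, and $s$ is
unchanged when $A$ or $x_0$ is rescaled. We may therefore take $x_0=e_1$ and let the
entries of $A$ be \emph{standard} complex Gaussians, whose squared moduli are exponential
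with mean $1$.

Let $\gamma_d$ denote a sum of $d$ independent exponential variables of mean $1$, such as
the squared norm of a standard Gaussian vector in $\IC^d$. Its density is
$z^{d-1}e^{-z}/(d-1)!$. Writing $(d)_p:=d(d+1)\cdots(d+p-1)$ for an integer $p\ge1$,
we have
\begin{equation}\label{gamma}
\IE\,\gamma_d^{\,p}=(d)_p,\qquad\text{and}\qquad
\IE\,\gamma_d^{-p}=\frac1{(d-p)_p}\quad\text{if }p<d.
\end{equation}

We need one deterministic estimate and one estimate on the weak signals.

\begin{prop}\label{coord}
Let $M=[g_1,\dots,g_n]\in\IC^{m\times n}$ have linearly independent columns, and let $v$
minimize $\|Mv\|$ among unit vectors. Let $P$ be the orthogonal projection of $\IC^m$
onto $\{g_3,\dots,g_n\}^\perp$ (the identity if $n=2$). Then
\[
|v_2|\le\frac{\|Pg_1\|}{\|Pg_2\|}.
\]
\end{prop}

\begin{proof}
Let $d_j>0$ be the distance from $g_j$ to the span of the other columns. We have
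$d_1=\|Mx\|$ for some $x$ with $x_1=1$, and so with $\|x\|\ge1$. Hence
\[
|v_2|\,d_2\le\|Mv\|\le d_1.
\]
Put $h_j=Pg_j$. Then $d_1$ is the distance from $h_1$ to $\IC h_2$, and $d_2$ is the
distance from $h_2$ to $\IC h_1$. Thus
\[
d_1^2\|h_2\|^2=\|h_1\|^2\|h_2\|^2-|h_1^*h_2|^2=d_2^2\|h_1\|^2,
\]
that is, $d_1/d_2=\|h_1\|/\|h_2\|$.
\end{proof}

\begin{prop}\label{weak}
For every integer $p\ge1$, we have $\IE\|b_I\|^{2p}\le\sigma^p\,(m)_p$.
\end{prop}

Its short proof is postponed to Section \ref{sec:renyi}.

We apply Proposition \ref{coord} to $M=A_I^*$ and $v=\xnul$. Since $x_0=e_1$,
\[
\|g_1\|=\|b_I\|,\qquad s=\|w\|^2,\quad\text{where }w:=(v_2,\dots,v_n).
\]
The set $I$ is a function of the first column of $A^*$. Conditioning on that column shows
that $g_2,\dots,g_n$ are independent standard Gaussian vectors, independent of $g_1$.
This observation, which is also used in \cite{CFL}, has two consequences.
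\begin{itemize}
\item[(a)] The objects $g_1$, $g_2$, $P$ are independent. The projection $P$ has rank
$k:=m-n+2$, and its law is invariant under unitary conjugation.
\item[(b)] Choose the free phase of $v$ uniformly at random, which does not affect $s$.
Then the law of $w$ is unitarily invariant. Indeed, for a fixed unitary $V$ on
$\IC^{n-1}$, replacing $M$ by $M\,{\rm diag}(1,V)$ preserves the law of $M$ and turns
$w$ into $V^*w$.
\end{itemize}
Both symmetries are used through the same standard identity.

\begin{prop}\label{average}
Let $z$ be a random vector in $\IC^d$, and let $\Pi$ be an independent random orthogonal
projection of fixed rank $r\ge1$. If at least one of them has a unitarily invariant law,
then for every integer $p\ge1$
\[
\IE\|\Pi z\|^{2p}=\frac{(r)_p}{(d)_p}\,\IE\|z\|^{2p}.
\]
\end{prop}

\begin{proof}
Let $U$ be a uniformly distributed unitary matrix, independent of $(\Pi,z)$. In either
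case $\|\Pi z\|$ has the same law as $\|\Pi Uz\|=\|U^*\Pi Uz\|$. Averaging over $U$ first
gives $\IE\|\Pi z\|^{2p}=\kappa\,\IE\|z\|^{2p}$, where $\kappa$ depends only on $d,r,p$.
Taking $z$ standard Gaussian and using \eqref{gamma}, we find $\kappa=(r)_p/(d)_p$.
\end{proof}

{\bf Proof of (i).}
Let $p=\lceil(m-n)/2\rceil$, so that $1\le p\le k/2$. Then
\begin{align*}
\frac{p!}{(n-1)_p}\,\IE\,s^p
&=\IE|v_2|^{2p}
&&\text{by (b) and Proposition \ref{average} with $r=1$}\\
&\le\IE\,\frac{\|Pg_1\|^{2p}}{\|Pg_2\|^{2p}}
&&\text{by Proposition \ref{coord}}\\
&=\frac{\IE\|Pg_1\|^{2p}}{(k-p)_p}
&&\text{as $\|Pg_2\|^2\sim\gamma_k$ given $(g_1,P)$}\\
&=\frac{(k)_p}{(k-p)_p}\cdot\frac{\IE\|b_I\|^{2p}}{(m)_p}
&&\text{by (a) and Proposition \ref{average} with $r=k$}\\
&\le(2\sigma)^p
&&\text{by Proposition \ref{weak}.}
\end{align*}
The last line also uses $k+j\le2(k-p+j)$ for $j\ge0$. Since
$(n-1)_p/p!\le\binom{n+p}{p}$, we obtain
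\begin{equation}\label{binom}
\IE\,s^p\le\binom{n+p}{p}(2\sigma)^p.
\end{equation}
Put $a=\sqrt\nu\in(0,1)$. The binomial theorem gives $\binom{n+p}{p}a^n(1-a)^p\le1$.
The inequality $y\le\sinh y$ at $y=\ln(1/a)$, together with $n=a^2m$, gives
\[
n\ln\frac1a\le\frac n2\left(\frac1a-a\right)=\frac{a(m-n)}2\le ap\le p\ln\frac1{1-a}.
\]
Hence $\binom{n+p}{p}\le a^{-n}(1-a)^{-p}\le(1-a)^{-2p}$, and \eqref{binom} yields
\eqref{moment}. \qed

{\bf Proof of (ii).}
Set
\[
u:=\frac{2\sigma}{(1-\ep)(1-\sqrt\nu)^2}.
\]
The right hand side of \eqref{error} is at least $2u\|x_0\|^4$, so by \eqref{metric} the
bound \eqref{error} can fail only if $s>u$. This is impossible if $u\ge1$. If $u<1$, then
$2\sigma<(1-\ep)(1-\sqrt\nu)^2\le(1-\ep)(1-\nu)$, and therefore
\[
\frac{2\lfloor m\ep\rfloor^2}{N}\le2\sigma m\ep^2\le\ep^2(1-\ep)(m-n)
\le\frac{\ep(m-n)}4\le\ep p.
\]
By \eqref{moment} and Markov's inequality,
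\[
\IP(s>u)\le(1-\ep)^p\le e^{-\ep p}\le\exp\left(-2\lfloor m\ep\rfloor^2/N\right).
\]
This proves \eqref{prob}, and with it \eqref{oldprob}. \qed

\subsection{Proof of Proposition \ref{weak}}\label{sec:renyi}

The $b(i)^2$ are independent exponential variables of mean $1$. Their increasing
rearrangement has density $N!\exp(-\sum_j\tau_j)$ on the cone $0<\tau_1<\dots<\tau_N$.
Put $\tau_0=0$ and
\[
\xi_j:=(N-j+1)(\tau_j-\tau_{j-1}),\qquad j=1,\dots,N.
\]
This linear map sends the cone onto the positive orthant, has determinant $N!$, and
satisfies $\sum_j\xi_j=\sum_j\tau_j$. So the $\xi_j$ are again independent exponential
variables of mean $1$. Now
\[
\|b_I\|^2=\sum_{j=1}^m\tau_j=\sum_{j=1}^m\frac{m-j+1}{N-j+1}\,\xi_j
\le\sigma\sum_{j=1}^m\xi_j,
\]
and the claim follows from \eqref{gamma}. \qed

\end{document}
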